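# Inadmissibility of the Mean of Two Gaussian Curves and its Applications to Maximum Kernel Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian function-on-scalar regression, the maximum kernel mean estimator of Hayati, Fukumizu and Parvardeh equals the least squares estimator. We ask whether its squared-norm risk can be uniformly improved when the covariance operator is completely unknown. On an infinite-dimensional separable Hilbert space, this is possible exactly when there is at least one residual degree of freedom. We construct an estimator that is never worse under i.i.d. centered log-concave errors. It can be tuned to make the risk ratio at one Gaussian law arbitrarily small. In particular, the mean of two Gaussian curves is inadmissible, although the mean of two Gaussian vectors is admissible in every finite dimension.

The gain depends on roughness. For two curves and covariance eigenvalues of order $j^{-\alpha}$, there is a critical exponent below which strict improvement is possible and above which it is impossible. We show that it lies in $[5/4,3]$; its exact value is left open. With at most three curves, no improving estimator is continuous or orthogonally equivariant.

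## 1 Introduction

Estimating the mean structure is the first step in the analysis of a functional response model. In the absence of a likelihood, Hayati, Fukumizu and Parvardeh [11] proposed to maximize the kernel mean of the model at the observed curves. For Gaussian errors and the Gaussian kernel, their Propositions 8 and 10 show that this Maximum Kernel Mean (MKM) estimator, the limiting small-ball estimator and ordinary least squares all coincide. It is natural to ask how far this common estimator can be improved.

Stein [15] showed that the usual estimator of a normal mean is inadmissible from dimension three on. Berger and Wolpert [3] carried this to Gaussian processes with known covariance. For an unknown covariance matrix and Euclidean loss, improvements were found by Berger et al. [2] and Gleser [10]. These use a nonsingular Wishart matrix in dimension at least three. Applied to three coordinates, they improve the mean of Gaussian curves when the sample is large enough.

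Chételat and Wells [8] allow the dimension to exceed the sample size. They work with the Mahalanobis loss and need three residual degrees of freedom. For Hilbert space means, Muandet et al. [14] show that some amount of shrinkage always helps, but that amount depends on the unknown law. To our knowledge, no uniform improvement was known with fewer than three residual degrees of freedom and unrestricted covariance, or over all log-concave errors.

We show that one residual degree of freedom suffices in infinite dimensions, even for log-concave errors. For two Gaussian curves the effect cannot come from any finite-dimensional submodel. We prove that it occurs at sufficiently rough covariances and never at sufficiently smooth ones.

Several ingredients are classical. The quadratic variation of a single path carries exact information about its covariance [1]. Our estimator selects a truncation level by testing all finer levels, in the spirit of Lepski [13]. Its analysis uses the polynomial inequalities of Carbery and Wright [7]. The lower bound uses Blyth's method [4] in the energy form developed by Brown [6].

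Section 2 fixes the model. Section 3 presents the estimator and the lower bounds. Section 4 applies them to the mean of two curves and to kernel methods, and Section 5 discusses what remains open. The two long proofs are in the appendix.

## 2 Risk in functional response models

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We observe
$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=x_i^T\beta,\qquad i=1,\dots,n, \tag{1}$$
where $\beta\in\mathbb H^p$ and the fixed $n\times p$ design has rank $p\ge1$. The errors are i.i.d. and centered, with covariance operator $C$.

In the *Gaussian model*, $\varepsilon_i\sim\mathcal N(0,C)$, both $\beta$ and $C$ are arbitrary, and $P_{\beta,C}$ denotes the law of $Y=(Y_1,\dots,Y_n)$. In the larger *log-concave model*, we only require every finite-dimensional linear image of $\varepsilon_i$ to have a log-concave law, possibly degenerate. In both models $C$ has finite trace.

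An estimator is a Borel map $\tilde\beta:\mathbb H^n\to\mathbb H^p$, with risk
$$R(\tilde\beta)=\mathbb E\sum_{i=1}^n\|x_i^T(\tilde\beta-\beta)\|^2 .$$
Let $\hat\beta$ be the MKM, or least squares, estimator. Its risk is $p\operatorname{tr}C$. When $p=1$ and $x_i=1$, it is the sample mean.

**Definition 1.** An estimator $\tilde\beta$ is *safe* for a model if $R(\tilde\beta)\le R(\hat\beta)$ throughout that model. A covariance operator $C_0$ is *improvable* if some estimator that is safe for the Gaussian model has $R(\tilde\beta)<R(\hat\beta)$ under $P_{0,C_0}$.

By translation, the choice $\beta=0$ is immaterial. Thus $\hat\beta$ is inadmissible in the Gaussian model exactly when some covariance is improvable. The estimator may be tailored to $C_0$, but it must be safe for every other covariance.

## 3 Improving the Maximum Kernel Mean Estimator

### 3.1 A Safe Truncation Rule

Fix an orthonormal basis $(\psi_j)_{j\ge1}$ and numbers
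$$1<\alpha<5/4,\qquad \gamma=\alpha-1,\qquad 2\gamma<a<b<1/2 .$$
For $k\ge0$, let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{\psi_j:2^k\le j<2^{k+1}\}$. Put
$$C_\alpha=\sum_{k\ge0}2^{-\alpha k}\Pi_k,\qquad \langle x,y\rangle_k=2^{\gamma k}\langle\Pi_kx,\Pi_ky\rangle,\qquad G_k=\big(\langle Y_i,Y_l\rangle_k\big)_{i,l\le n}.$$
Under $P_{0,C_\alpha}$, the matrix $G_k$ is typically within order $2^{-k/2}$ of the identity. Given an integer $k_0$, we measure the departure from this behavior by
$$F=\sup_{k\ge k_0}\,2^{bk}\max_{i,l}|G_k(i,l)-\delta_{il}|\in[0,\infty],$$
and define
$$\tilde\beta=\hat\beta-\sum_{k\ge k_0}\mathbf 1\{F\le2^{ak}\}\,\Pi_k\hat\beta. \tag{2}$$
So $\tilde\beta$ is least squares applied to curves smoothed with a data-driven number of basis functions. If $F=\infty$, nothing is removed.

**Theorem 2.** *Let $n>p$, and let $k_0$ be sufficiently large in terms of $n,\alpha,a,b$.*

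1. *The estimator (2) is safe for the log-concave model.*
2. *In that model, $R(\tilde\beta)<R(\hat\beta)$ whenever the law of $Y$ is absolutely continuous with respect to $P_{0,C_\alpha}$.*
3. *Under $P_{0,C}$ with $C=\sum_{k\ge k_0}2^{-\alpha k}\Pi_k$,*
$$R(\tilde\beta)\le c\,2^{-(1/2-b)k_0/2}\,R(\hat\beta),$$
*where $c$ does not depend on $k_0$.*

By part 3, no positive constant bounds the risk ratio of all safe estimators from below. The idea of the proof is as follows. A block that contains signal can be deleted by mistake, but only when $F$ is far below its expectation. Log-concavity makes that event rare. Its cost is repaid by a finer block, which carries little signal and is deleted with probability at least one half.

The next proposition transfers the improvement to every rougher covariance. Eigenvalues are always listed in decreasing order.

**Proposition 3.** *Let $C_0$ and $C_0'$ have eigenvalues satisfying $\lambda_j'\ge c\lambda_j$ for all $j$ and some $c>0$. If $C_0$ is improvable, so is $C_0'$. If the improving estimator for $C_0$ is safe for the log-concave model, the one for $C_0'$ can be chosen to be so too.*

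**Proof.** Let $e_j$ and $e_j'$ be the respective eigenvectors. Define a bounded operator $A$ by $Ae_j'=(\lambda_j/\lambda_j')^{1/2}e_j$ when $\lambda_j>0$, and by zero on the orthogonal complement of these vectors. Then $AC_0'A^*=C_0$.

Let $\hat\beta+g$ be the improving estimator for $C_0$, and set $g'(Y)=\|A\|^{-2}A^*g(AY)$, with $A$ acting on each component. In the inner product $\langle u,v\rangle_*=\sum_i\langle x_i^Tu,x_i^Tv\rangle$,
$$\|g'(Y)\|_*^2+2\langle\hat\beta(Y)-\beta,g'(Y)\rangle_*\le\|A\|^{-2}\Big(\|g(AY)\|_*^2+2\langle\hat\beta(AY)-A\beta,g(AY)\rangle_*\Big).$$
Now take expectations. The data $AY$ follow (1) with coefficients $A\beta$ and errors $A\varepsilon_i$, which are Gaussian or log-concave whenever the $\varepsilon_i$ are. So the right side has nonpositive expectation, and negative expectation under $P_{0,C_0'}$. ∎

### 3.2 Limits of Improvement

The condition $n>p$ cannot be removed.

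**Proposition 4.** *If $n=p$, every estimator that is safe for the Gaussian model equals $\hat\beta$ almost surely under every $P_{\beta,C}$.*

**Proof.** Put $g=\tilde\beta-\hat\beta$. Safety and the triangle inequality give $\mathbb E\|g\|_*^2\le4p\operatorname{tr}C$ at every parameter. Since $n=p$, the means $\mu_i$ are unrestricted. Hence, for $0<\omega<1$, the law $P_{\beta,C}$ is a mixture of laws $P_{\beta',\omega C}$, obtained by adding independent $\mathcal N(0,(1-\omega)C)$ elements to the means. Therefore $\mathbb E\|g\|_*^2\le4p\,\omega\operatorname{tr}C$ under $P_{\beta,C}$. Let $\omega\to0$. ∎

For small samples, some roughness is also necessary. This holds even if the statistician is told the equivalence class of the true law.

**Theorem 5.** *Let $p<n\le3$. Let $C_0$ have eigenvalues $\lambda_j$, and put $T_d=\sum_{j>d}\lambda_j$. Suppose that $C_0$ has finite rank, or that*
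$$\liminf_{d\to\infty}d^2T_d=0\quad(\text{if } n=2),\qquad\limsup_{d\to\infty}d^{-3}\log(1/T_d)=\infty\quad(\text{if } n=3).$$
*If $R(\tilde\beta)\le R(\hat\beta)$ under every $P_{\beta,C}$ equivalent to $P_{\beta_0,C_0}$, then $\tilde\beta=\hat\beta$ almost surely under $P_{\beta_0,C_0}$.*

## 4 Applications

### 4.1 The Mean of Two Curves

**Corollary 6.** *Let $n=2$ and $p=1$. There is $\alpha_*\in[5/4,3]$ with the following properties.*

1. *If $\lambda_j\ge cj^{-\alpha}$ for some $c>0$ and $\alpha<\alpha_*$, the covariance is improvable.*
2. *If $\lambda_j=O(j^{-\alpha})$ for some $\alpha>\alpha_*$, it is not.*

**Proof.** Let $\alpha_*$ be the supremum of the $\alpha>1$ for which a covariance with eigenvalues $j^{-\alpha}$ is improvable. Both properties follow from Proposition 3. The eigenvalues of $C_\alpha$ are of order $j^{-\alpha}$, so Theorem 2 gives $\alpha_*\ge5/4$. If $\alpha>3$, then $d^2T_d\to0$, so Theorem 5 gives $\alpha_*\le3$. ∎

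For example, fractional Brownian motion in $L^2[0,1]$ with Hurst index $H$ has eigenvalues of order $j^{-2H-1}$ [5]. Its covariance is therefore improvable from two paths when $H<1/8$. The squared-exponential covariance in the simulations of [11] has eigenvalues decaying faster than any power, so it is not improvable from two curves.

The finite-rank case of Theorem 5 shows that the mean of two Gaussian vectors is admissible in each $\mathbb R^d$. Thus the inadmissibility in Theorem 2 is, for two curves, strictly an infinite-dimensional effect.

Some shape assumption on the errors is needed. Suppose an estimator of the mean of two curves were safe for all two-point laws and point masses. Point masses force it to return $y$ on the data $(y,y)$. The uniform law on $\{x,y\}$ then forces it to return $(x+y)/2$ on $(x,y)$.

### 4.2 Kernel Methods and Smoothing

Call $\tilde\beta$ *orthogonally equivariant* if $\tilde\beta(OY)=O\tilde\beta(Y)$ for every orthogonal operator $O$. Kernel means, kernel scores and maximum mean discrepancies of radial kernels are unchanged when the data and the model are rotated together. An estimator defined as the unique optimizer of such a criterion is therefore equivariant. This remains true if its bandwidth is chosen from the inner products of the curves.

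**Corollary 7.** *Let $n\le3$, and let $\tilde\beta$ be safe for the Gaussian model. Suppose that one of the following holds:*

- (a) *$\tilde\beta$ is continuous;*
- (b) *$\tilde\beta$ is orthogonally equivariant;*
- (c) *$\tilde\beta-\hat\beta$ depends only on the projections of the curves onto a fixed finite-dimensional subspace.*

*Then $\tilde\beta=\hat\beta$ almost surely under every $P_{\beta,C}$.*

**Proof.** By Proposition 4 we may assume $p<n$. By Theorem 5, $g=\tilde\beta-\hat\beta$ vanishes almost surely whenever $C$ has finite rank.

(a) Every $y\in\mathbb H^n$ lies in the support of $P_{0,C}$, where $C$ is the projection onto the span of $y_1,\dots,y_n$. Hence $g\equiv0$.

(b) Here $\|g(Y)\|$ is a Borel function of the Gram matrix of $Y$. Take $\beta=0$ and let $C$ be a projection of rank $n$. The Gram matrix is then Wishart, so this function vanishes Lebesgue almost everywhere on the positive definite cone.

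Now let $C$ have infinite rank, and condition on the components of the curves orthogonal to its first $n$ eigenvectors. The Gram matrix becomes $A^TA$ plus a fixed positive semidefinite matrix, where the $n\times n$ matrix $A$ has a density. Its law is therefore absolutely continuous on the cone, and $g=0$ almost surely.

(c) If $\Pi$ projects onto the subspace, the projected curves have the same law under $P_{\beta,C}$ and $P_{\beta,\Pi C\Pi}$. ∎

## 5 Conclusions and Discussion

On an infinite-dimensional space, the MKM estimator is inadmissible in the Gaussian model exactly when $n>p$. The improvement is safe for all log-concave errors and can be arbitrarily large in relative terms at a suitable covariance.

With two or three curves, no orthogonally equivariant kernel procedure can deliver this improvement. The rule (2) uses a preferred basis and infinitely many coefficients, and Corollary 7 shows that neither feature can be avoided. It marks a theoretical limit and is not a method for curves observed on a grid.

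We have not determined $\alpha_*$. Brownian motion and the exponential covariance used in [11] both have $\alpha=2$, and so fall in the undecided range. For three curves, the gap between Theorems 2 and 5 is wider.

## A Appendix

### A.1 Proof of Theorem 2

We use the following inequalities of Carbery and Wright [7]; see also [9, Corollaries 9 and 10].

**Theorem 8.** *Let $W$ be a log-concave random vector in $\mathbb R^N$, and let $q$ be a polynomial of degree at most $\ell$ with values in a normed space. Put $\Phi=\|q(W)\|$. For $t>0$ and $r\ge1$,*
$$\mathbb P(\Phi\le t)\le c_\ell\,(t/\mathbb E\Phi)^{1/\ell},\qquad(\mathbb E\Phi^r)^{1/r}\le c_{\ell,r}\,\mathbb E\Phi. \tag{3}$$
*The constants do not depend on $N$, the law of $W$ or the normed space.*

Suppose $\Phi$ is the supremum of the absolute values of countably many polynomials of degree at most $\ell$, each involving finitely many coordinates of $Y$. Then the first inequality in (3) still holds: apply it to finite maxima and use monotone convergence. In particular, $\mathbb E\Phi=\infty$ implies $\Phi=\infty$ almost surely.

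Fix $\eta$ with $\gamma/a<\eta<1/2$. Throughout this subsection, the constants in $\lesssim$ depend only on $n,\alpha,a,b,\eta$. They do not depend on $k_0$, $\beta$ or the error law. Extend $\langle\cdot,\cdot\rangle_k$ to $\mathbb H^n$ by summing over components, and write
$$M=\mathbb EF,\qquad E_k=\{F\le2^{ak}\},\qquad u_k=\|\mu\|_k .$$

Take $k_0$ so large that $2^{-(b-a)k_0}\le1/(2n)$. For $k\ge k_0$, on $E_k$ we then have
$$\tfrac12I\le G_k\le\tfrac32I. \tag{4}$$
In particular, $\|Y_i\|_k\le2$ on $E_k$ for every $i$.

The next lemma controls the cost of a mistaken deletion, however large the signal is.

**Lemma 9.** *If $0<M<\infty$ and $k\ge k_0$, then $u_k\,\mathbb P(E_k)\lesssim(2^{ak}/M)^\eta$.*

**Proof.** Put $t=2^{ak}$, $\rho=t/M$ and $s=1+\mathbb E\|\varepsilon_1\|_k$.

Jensen's inequality gives $\|\mu_i\|_k\le\mathbb E\|Y_i\|_k$, and hence $\mathbb E\|\varepsilon_i\|_k\le2\,\mathbb E\|Y_i\|_k$. By (3) with $\ell=1$,
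$$\mathbb P(\|Y_i\|_k\le2)\lesssim1/s\qquad\text{for every }i. \tag{5}$$
There are at least two independent curves, so
$$s^2\,\mathbb P(E_k)\lesssim1. \tag{6}$$

Set $\kappa=(\eta+1/2)/2$. We claim that
$$s\,\mathbb P(E_k)\lesssim\rho^\kappa. \tag{7}$$
For $\rho\ge1$ this follows from (6), so assume $\rho<1$. Let
$$F_{il}=\sup_{j\ge k_0}2^{bj}|G_j(i,l)-\delta_{il}|,$$
and choose $(i,l)$ with $\mathbb EF_{il}\ge M/n^2$.

*Case $i=l$.* The variable $F_{ii}$ depends only on $Y_i$, and (3) with $\ell=2$ gives $\mathbb P(F_{ii}\le t)\lesssim\rho^{1/2}$. Applying (5) to another curve and using independence gives $\mathbb P(E_k)\lesssim\rho^{1/2}/s$. This implies (7).

*Case $i\ne l$.* Put
$$\Psi(y)=\mathbb E\sup_{j\ge k_0}2^{bj}|\langle y,Y_l\rangle_j|.$$
This is an increasing limit of seminorms, each depending on finitely many coordinates of $y$. It is therefore a supremum of the absolute values of countably many linear forms of that kind. Since $\mathbb E\Psi(Y_i)=\mathbb EF_{il}$, inequality (3) gives $\mathbb P(\Psi(Y_i)\le x)\lesssim x/M$ for all $x>0$. As $2\kappa<1$, integration yields
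$$\mathbb E\,\Psi(Y_i)^{-2\kappa}\lesssim M^{-2\kappa}.$$
Conditionally on $Y_i$, inequality (3) with $\ell=1$ applies to $Y_l$ and gives
$$\mathbb P(F_{il}\le t\mid Y_i)\lesssim\min\{1,t/\Psi(Y_i)\}\le\big(t/\Psi(Y_i)\big)^{2\kappa}.$$
Thus $\mathbb P(E_k)\lesssim\rho^{2\kappa}$. By (6), $s\,\mathbb P(E_k)\lesssim\mathbb P(E_k)^{1/2}$, and (7) follows.

Finally, choose $r>2$ with $\kappa(1-2/r)=\eta$. On $E_k$ we have $u_k\le\sum_i(2+\|\varepsilon_i\|_k)$. By the second inequality in (3), this sum has $L^r$ norm $\lesssim s$. Hölder's inequality, (6) and (7) give
$$u_k\mathbb P(E_k)\lesssim s\,\mathbb P(E_k)^{1-1/r}=\big(s\,\mathbb P(E_k)\big)^{1-2/r}\big(s^2\,\mathbb P(E_k)\big)^{1/r}\lesssim\rho^\eta.\qquad∎$$

**Proof of Theorem 2.** If $M=\infty$, then $F=\infty$ almost surely and $\tilde\beta=\hat\beta$. We show that $M<\infty$ implies $R(\tilde\beta)<R(\hat\beta)$.

Let $Q$ be the hat matrix of the design and let $\hat Y=QY$. Since the blocks are orthogonal,
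$$R(\tilde\beta)-R(\hat\beta)=\sum_{k\ge k_0}2^{-\gamma k}\,\mathbb E[D_k\mathbf 1_{E_k}],\qquad D_k=2\langle\hat Y,\mu\rangle_k-\|\hat Y\|_k^2. \tag{8}$$
The interchange of sum and expectation is justified by the integrable bound $2\|\hat Y\|\|\mu\|+\|\hat Y\|^2$.

By (4), $\|\hat Y\|_k^2=\operatorname{tr}(QG_k)$ lies in $[p/2,3p/2]$ on $E_k$. Consequently, on $E_k$,
$$D_k\lesssim u_k,\qquad\text{and}\qquad D_k\le-\tfrac18\ \text{ if }u_k\le\tfrac14. \tag{9}$$

Next we bound the signal in terms of $M$. The matrix $A=Q-\frac p{n-p}(I-Q)$ has trace zero. Moreover,
$$\mathbb EG_k=\big(\langle\mu_i,\mu_l\rangle_k\big)_{i,l}+\mathbb E\|\varepsilon_1\|_k^2\,I,\qquad Q\mu=\mu .$$
Hence, for $k\ge k_0$,
$$u_k^2=\mathbb E\operatorname{tr}\big(A(G_k-I)\big)\lesssim2^{-bk}M. \tag{10}$$

Let $\mathcal B=\{k\ge k_0:u_k>1/4\}$. By (9), every term of (8) with $k\notin\mathcal B$ is nonpositive. If $\mathcal B$ is empty, the sum is negative because $\mathbb P(E_k)\to1$.

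Suppose $\mathcal B$ is not empty. By (10), each $k\in\mathcal B$ satisfies $2^{bk}\lesssim M$. In particular $M\gtrsim2^{bk_0}$. Since $a\eta>\gamma$, Lemma 9 and (9) give
$$\sum_{k\in\mathcal B}2^{-\gamma k}\,\mathbb E[D_k\mathbf 1_{E_k}]\lesssim M^{-\eta}\sum_{k\in\mathcal B}2^{(a\eta-\gamma)k}\lesssim M^{-\eta+(a\eta-\gamma)/b}. \tag{11}$$

Let $K$ be the least integer with $2^{aK}\ge2M$. Because $b>a$ and $M\gtrsim2^{bk_0}$, a large $k_0$ ensures both $K\ge k_0$ and
$$u_K^2\lesssim M^{1-b/a}\quad\text{with}\quad u_K\le\tfrac14 .$$
Markov's inequality gives $\mathbb P(E_K)\ge1/2$. So the $K$th term of (8) is negative, with absolute value
$$\text{at least }\ 2^{-\gamma K}/16\gtrsim M^{-\gamma/a}. \tag{12}$$
The ratio of the bound (11) to the gain (12) is
$$\lesssim M^{-(a\eta-\gamma)(1/a-1/b)}.$$
The exponent is negative and $M\gtrsim2^{bk_0}$. For sufficiently large $k_0$ the ratio is therefore less than one, and (8) is negative. This proves part 1.

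Under $P_{0,C_\alpha}$, each entry of $G_k-I$ has $L^2$ norm at most $2^{(1-k)/2}$. Therefore
$$M\lesssim\sum_{k\ge k_0}2^{(b-1/2)k}\lesssim2^{-(1/2-b)k_0}. \tag{13}$$
So $F<\infty$ almost surely under every law absolutely continuous with respect to $P_{0,C_\alpha}$. In the log-concave model this forces $M<\infty$, which proves part 2.

For the covariance in part 3, the law of $F$ is the same as under $P_{0,C_\alpha}$, so (13) still holds. On $\{F\le1\}$ we have $\tilde\beta=0=\beta$. Elsewhere the loss is at most $\|\hat Y\|^2$. A centered Gaussian element satisfies $\mathbb E\|\hat Y\|^4\le3(\mathbb E\|\hat Y\|^2)^2$, so
$$R(\tilde\beta)\le(\mathbb E\|\hat Y\|^4)^{1/2}\,\mathbb P(F>1)^{1/2}\le\sqrt3\,R(\hat\beta)\,M^{1/2}.$$
Together with (13), this proves part 3. ∎

### A.2 Proof of Theorem 5

By translation assume $\beta_0=0$, and write $P_0=P_{0,C_0}$. The case $C_0=0$ is trivial. Put $m=n-p$. Then $mp=1$ if $n=2$, and $mp=2$ if $n=3$.

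An orthogonal change of the observation index turns $Y$ into independent elements
$$W_l\sim\mathcal N(\nu_l,C)\quad(l\le p),\qquad Z_i\sim\mathcal N(0,C)\quad(i\le m).$$
Here $\nu\in\mathbb H^p$ is arbitrary, the loss is $\|\tilde\nu-\nu\|^2$, and least squares is $W$. Write the competing estimator as $W+g(W,Z)$. At each parameter covered by the hypothesis,
$$\mathbb E\|g\|^2\le4p\operatorname{tr}C,\qquad\mathbb E\|g\|^2\le-2\,\mathbb E\langle W-\nu,g\rangle. \tag{14}$$

*The prior.* Fix $d\ge1$ with $\lambda_d>0$. Split $C_0=C_d+C'$, where $C_d$ is the part on the first $d$ eigenvectors, so that $\operatorname{tr}C'=T_d$. Let $\omega>0$. Let $v$ be a compactly supported Lipschitz function on $\mathbb R^{m\times p}$ that equals one on the unit ball.

Take the following independent objects:

- rows $U,N\in\mathbb H^p$ and $V,N'\in\mathbb H^m$, with independent $\mathcal N(0,C_d)$ entries;
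- rows $W'\in\mathbb H^p$ and $Z'\in\mathbb H^m$, with independent $\mathcal N(0,C')$ entries;
- standard Gaussian matrices $\xi\in\mathbb R^{m\times p}$ and $\zeta\in\mathbb R^{m\times m}$;
- a matrix $\Theta\in\mathbb R^{m\times p}$, distributed according to the finite measure $v(\theta)^2\,d\theta$.

Let $\Lambda$ be their joint product measure. Put $B=\Theta+\xi$ and
$$W=U+VB+\sqrt\omega\,N+W',\qquad Z=V\zeta+\sqrt\omega\,N'+Z'.$$
Given $(U,V,\Theta)$, these data follow the model with
$$\nu=U+V\Theta,\qquad C=\sum_{i\le m}V_i\otimes V_i+\omega C_d+C'.$$
This law is nondegenerate on the first $d$ eigendirections and agrees with $P_0$ on the independent remainder. It is thus equivalent to $P_0$, and (14) applies. In particular, $J=\int\|g\|^2d\Lambda$ is finite.

*Upper bound on $J$.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^{m\times p}$. Under $\Lambda$, the matrix $B$ has density $f=v^2*\varphi$, and the conditional mean of $\xi$ given $B$ is $e(B)=-\nabla f(B)/f(B)$. The Cauchy–Schwarz inequality gives $|\nabla f|^2\le4f\,(|\nabla v|^2*\varphi)$, so
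$$\int|e|^2f\le4\int|\nabla v|^2 .$$

The data depend on $(\Theta,\xi)$ only through $B$. Integrating (14) therefore yields
$$J\le-2\int\big\langle Ve(B)+\sqrt\omega\,N+W',\,g\big\rangle\,d\Lambda .$$
The three summands are orthogonal in $L^2(\Lambda)$. Another application of Cauchy–Schwarz gives
$$J\le16\operatorname{tr}C_0\int|\nabla v|^2+4p\,(\omega\operatorname{tr}C_0+T_d)\int v^2. \tag{15}$$

*Comparison with $P_0$.* Condition on $(B,\zeta)$. For $j\le d$, collect the $j$th coefficients of the $n$ curves $(W,Z)$ and divide them by $\sqrt{\lambda_j}$. The resulting $d$ vectors are i.i.d. $\mathcal N(0,\Gamma)$, where
$$\Gamma=\begin{pmatrix}(1+\omega)I_p+B^TB&B^T\zeta\\ \zeta^TB&\zeta^T\zeta+\omega I_m\end{pmatrix}.$$
The remaining coefficients are independent of these and have the same law as under $P_0$.

Let $h>0$ be small, and let $\omega\le h/\sqrt d$. Consider the window
$$|B|\le h/\sqrt d,\qquad|\zeta-I_m|\le h/\sqrt d .$$
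On it, $|\Gamma-I_n|=O(h/\sqrt d)$. The Kullback–Leibler divergence of the conditional law from $P_0$ is
$$\tfrac d2\big(\operatorname{tr}\Gamma-n-\log\det\Gamma\big)=O(h^2).$$
By Pinsker's inequality, their total variation distance is at most $c_1h$.

The window has dimension $mp+m^2=mn$. The densities of $B$ and $\zeta$ are bounded below on it by an absolute constant, because $v=1$ on the unit ball. So the window has $\Lambda$-measure at least $c_2(h/\sqrt d)^{mn}$. Here $c_1$ and $c_2$ are absolute constants. For every $t>0$ we obtain
$$t^{-2}J\ge\Lambda(\|g\|>t)\ge c_2(h/\sqrt d)^{mn}\big(P_0(\|g\|>t)-c_1h\big).$$
Combine this with (15) and let $\omega\to0$:
$$P_0(\|g\|>t)\le c_1h+c_3\,t^{-2}h^{-mn}\,d^{mn/2}\Big(\int|\nabla v|^2+T_d\int v^2\Big), \tag{16}$$
where $c_3$ depends only on $\operatorname{tr}C_0$.

*Choice of $v$.* Let $L\ge2$. If $n=2$, take $v(\theta)=\min\{1,(2-|\theta|/L)_+\}$. The last term of (16) is then at most a constant, depending on $t$, $h$ and $C_0$, times
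$$d\,(L^{-1}+T_dL).$$
If $n=3$, take $v(\theta)=\min\{1,(1-\log|\theta|/\log L)_+\}$. Then $\int|\nabla v|^2=2\pi/\log L$ and $\int v^2\le\pi L^2$. Since $mn/2\le3$, the corresponding bound is
$$d^3\big(1/\log L+T_dL^2\big).$$

If $C_0$ has finite rank, take $d$ equal to the rank and let $L\to\infty$. Otherwise take $L=T_d^{-1/2}$ when $n=2$, and $L=T_d^{-1/4}$ when $n=3$. The two bounds become $O(d\sqrt{T_d})$ and $O(d^3/\log(1/T_d))$. By hypothesis, they tend to zero along a subsequence.

In every case (16) gives $P_0(\|g\|>t)\le c_1h$. Letting $h\to0$ and then $t\to0$ proves that $g=0$ almost surely under $P_0$. ∎

## References

[1] G. Baxter. A strong limit theorem for Gaussian processes. *Proc. Amer. Math. Soc.* 7 (1956), 522–527.

[2] J. Berger, M. E. Bock, L. D. Brown, G. Casella and L. Gleser. Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 5 (1977), 763–771.

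[3] J. Berger and R. Wolpert. Estimating the mean function of a Gaussian process and the Stein effect. *J. Multivariate Anal.* 13 (1983), 401–424.

[4] C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22 (1951), 22–42.

[5] J. C. Bronski. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. *J. Theoret. Probab.* 16 (2003), 87–100.

[6] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42 (1971), 855–903.

[7] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001), 233–248.

[8] D. Chételat and M. T. Wells. Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* 40 (2012), 3137–3160.

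[9] M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* 14 (2009). Numbering as in arXiv:0807.0080.

[10] L. J. Gleser. Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 14 (1986), 1625–1633.

[11] S. Hayati, K. Fukumizu and A. Parvardeh. Kernel mean embedding of probability measures and its applications to functional data analysis. arXiv:2011.02315 (2020).

[13] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990), 454–466.

[14] K. Muandet, K. Fukumizu, B. Sriperumbudur, A. Gretton and B. Schölkopf. Kernel mean estimation and Stein's effect. arXiv:1306.0842 (2013).

[15] C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 (1956), 197–206.
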